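# Which Schrödinger Bridge Does a Crowd Follow? Approximate Equilibria with Bounded Threats at the Gross–Pitaevskii Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized Schrödinger Bridge describes a crowd through a mean-field interaction such as the congestion cost $g\rho$. We ask which coupling $g$ a finite crowd produces. We consider $N$ Brownian agents on a torus of dimension $d\ge3$, with quadratic control costs and a nonnegative pair cost of range $\varepsilon$. Threats are bounded: each agent may privately buy a waiver of future congestion charges at a fixed, sufficiently high price. Equilibria are approximate, with error tending to zero. The answer depends on $\kappa=\lim(N\varepsilon^{d-2})^{-1}$ through a strictly decreasing scattering function $\gamma$. If $\kappa$ is zero, small or infinite, all closed-loop equilibria converge to the bridge with $g=\gamma(3\kappa/2)$. The same game has open-loop equilibria with $g=\gamma(\kappa)$. Open- and closed-loop play can therefore have different mean-field limits, even though the limiting games are monotone. For large finite $\kappa$, a radial pair cost that is positive within its range, and a waiver price large compared with $\kappa$, closed-loop equilibria realize a whole interval of couplings.

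## 1 Introduction

Two people approach each other in a station hall. Each steps aside, by an amount that depends on how the other is expected to react. A mean-field model discards these encounters and retains only a price for standing in a crowded place.

In a **Mean-Field Game (MFG)** [1] with quadratic control cost, obstacle cost $U$ and congestion price $g\rho$, the value $u$ and the density $\rho$ solve

$$
-\partial_tu-\tfrac12\Delta u+\tfrac12|\nabla u|^2=U+g\rho,\qquad
\partial_t\rho-\tfrac12\Delta\rho-\nabla\cdot(\rho\nabla u)=0. \tag{1}
$$

Liu, Chen, So and Theodorou [2] treat such systems, with both endpoint densities prescribed, as **generalized Schrödinger Bridges (SB)**. Their solver, DeepGSB, takes the mean-field interaction as an input and returns, among other things, a terminal incentive $G=u(T,\cdot)$. A planner who offers $G$ to a real crowd needs to know that the crowd will follow the computed bridge.

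For smooth nonlocal interactions this convergence problem is well understood [3, 4, 5]. Under monotonicity, the limit is the same whether agents react to one another's positions (closed loop) or commit to control processes (open loop). For local couplings, Cardaliaguet [6] proved convergence when the interaction range shrinks logarithmically. Flandoli, Ghio and Livieri [7] and Djete [8] treat moderate interactions, where every agent still averages over many neighbours. In these results the limiting coupling is the one read directly from the finite game.

We allow ranges so short that an agent is alone almost all the time. Congestion then consists of rare encounters, during which agents move fast to avoid each other. At the range $\varepsilon\asymp N^{-1/(d-2)}$, each encounter is a two-player game, and its outcome determines the macroscopic equation.

**Table 1.** Derivations of MFGs with local coupling. The hypotheses are not nested; in particular, [6] allows nonlinear couplings and has no waiver.

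| | Range | Equilibria | Limiting coupling |
|---|---|---|---|
| [6] | $(\log N)^{-\beta}$ | exact, closed loop | unchanged |
| [7, 8] | moderate | approximate | unchanged |
| This work | includes $N^{-1/(d-2)}$ and below | approximate, with waiver | depends on range and information |

For $d\ge3$ and a sufficiently expensive waiver, our contributions are as follows.

- We identify the limit of **all** approximate closed-loop equilibria when $\kappa=\lim(N\varepsilon^{d-2})^{-1}$ is zero, small or infinite. The usual coupling is correct when $\kappa=0$ and is already wrong for small $\kappa>0$.
- For small $\kappa>0$ and a nonuniform initial density, we construct approximate open-loop equilibria whose limit **no** approximate closed-loop equilibria attain.
- For large finite $\kappa$ and radial pair costs positive within their range, we construct approximate closed-loop equilibria with a **continuum** of limiting couplings. Some restriction on $\kappa$ in the first result is thus necessary.

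## 2 Preliminary on Generalized SB and Scattering

Fix $d\ge3$, $T>0$ and the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$. Let $\rho_0\in C^2(\mathbb T)$ be a probability density, let $G\in C^2(\mathbb T)$, and let $U\ge0$ be bounded and Borel. The Hopf–Cole transform $\Psi=e^{-u}$, $\widehat\Psi=\rho e^u$ turns (1) into

$$
\partial_t\Psi=-\tfrac12\Delta\Psi+(U+g\Psi\widehat\Psi)\Psi,\qquad
\partial_t\widehat\Psi=\tfrac12\Delta\widehat\Psi-(U+g\Psi\widehat\Psi)\widehat\Psi. \tag{2}
$$

This is the system of [2] with interaction $U+g\rho$. It is also the Gross–Pitaevskii equation in imaginary time.

**Lemma 1.** *For every $g\ge0$, system (1) with $\rho(0)=\rho_0$ and $u(T)=G$ has a unique solution $(u^g,\rho^g)$ in $\bigcap_{p<\infty}W^{2,1}_p$. Its norms are locally bounded in $g$. If $\rho_0$ is not constant, distinct values of $g$ give distinct flows $\rho^g$.*

*Proof.* See Appendix A.2. ∎

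We call this solution *the bridge with coupling $g$*. Every smooth positive solution of (2) with prescribed endpoint densities has this form, with $G=-\log\Psi(T)$.

In a dilute Bose gas, the Gross–Pitaevskii coupling is set by the scattering length of the pair potential [9, 10]; see [11] for a Brownian formulation. Let $V\ge0$ be bounded, Borel, even and supported in the unit ball of $\mathbb R^d$, with $\int V>0$. For $a>0$, let $\varphi_a$ solve $\Delta\varphi_a=aV\varphi_a$ with $\varphi_a\to1$ at infinity. Define

$$
\gamma(a)=\int V\varphi_a=\min_{1-\varphi\in\dot H^1}\int\big(a^{-1}|\nabla\varphi|^2+V\varphi^2\big),\qquad
\gamma(0)=\int V,\quad\gamma(\infty)=0. \tag{3}
$$

The variational formula shows that $\gamma$ is strictly decreasing, and continuous on $(0,\infty)$.

## 3 From Finite Crowds to Generalized SB

### 3.1 The $N$-agent game

Let $\varepsilon=\varepsilon_N\to0$, and set

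$$
V_N(x)=\frac1{N\varepsilon^d}V(x/\varepsilon),\qquad
\kappa_N=\frac1{N\varepsilon^{d-2}}.
$$

We assume $\kappa_N\to\kappa\in[0,\infty]$. The agents start independently with law $\rho_0$ and move by $dX_i=\alpha_i\,dt+dB_i$, with independent Brownian motions $B_i$. Agent $i$ chooses a control $\alpha_i$ and a stopping time $\theta_i\le T$ to minimize

$$
J_i=\mathbb E\Big[\int_0^T\!\big(\tfrac12|\alpha_i|^2+U(X_i)\big)dt+G(X_i(T))
+\int_0^{\theta_i}\!\sum_{j\ne i}V_N(X_i-X_j)\,dt+K\mathbf 1_{\theta_i<T}\Big]. \tag{4}
$$

Each control must be bounded, but no common bound is imposed.

At time $\theta_i$ the agent buys a *waiver* for the price $K$. The purchase is unobserved, and the agent continues to move and to congest the others. Without this option, the crowd could threaten to chase a deviator and impose costs that diverge with $N$. In every equilibrium described below, the fraction of agents who buy the waiver tends to zero.

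We compare two information structures.

- In the **closed-loop** game, $(\alpha_i,\theta_i)$ are nonanticipating functionals of all the paths. When one agent deviates, the others keep their functionals. Laws are defined by Girsanov's theorem.
- In the **open-loop** game, $(\alpha_i,\theta_i)$ are adapted to all initial positions and Brownian motions. When one agent deviates, the others keep their control processes.

An *asymptotic equilibrium* is a sequence of strategy profiles in which no agent can gain more than $\eta_N\to0$ by deviating. It *follows the bridge with coupling $g$* if

$$
\frac1N\sum_i\mathbb E\int_0^T|\alpha_i+\nabla u^g(t,X_i)|\,dt\longrightarrow0. \tag{5}
$$

This implies that $N^{-1}\sum_i\delta_{X_i(t)}\to\rho^g(t)$ weakly in probability for every $t\le T$ (Appendix A.3).

### 3.2 Connection between the Nash system and scattering

The following heuristic explains the constants. Rescale an encounter by $x=(X_1-X_2)/\varepsilon$, and suppose the two agents use the controls $-\nabla w(x)$ and $+\nabla w(x)$.

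In open loop they minimize a common potential containing both control costs, which gives $-\Delta w+|\nabla w|^2=\kappa V$. In closed loop, $w$ is each agent's own value. The agent's control contributes $\frac12|\nabla w|^2$ to its equation, and the partner's motion contributes $|\nabla w|^2$. Hence

$$
-\Delta w+\nu|\nabla w|^2=\kappa V,\qquad
\nu=1\ \text{(open loop)},\quad\nu=\tfrac32\ \text{(closed loop)}. \tag{6}
$$

A second Hopf–Cole transform gives $w=-\nu^{-1}\log\varphi_{\nu\kappa}$. The flux of $-\nabla w$ at infinity is $\kappa\gamma(\nu\kappa)$, which suggests $g=\gamma(\nu\kappa)$.

### 3.3 Main results

Put $\bar g=\int V+1$. Let $L\ge1$ bound $\rho^g$ and $|\nabla u^g|$ for all $g\in[0,\bar g]$. Set $k_0=\bar gLT$ and $K_0=2k_0+2$.

**Theorem 2 (Closed-loop limit).** *For each $K\ge K_0$ there is $\kappa_0>0$, depending only on $K$ and the data, with the following property. If $\kappa\in[0,\kappa_0]\cup\{\infty\}$, every closed-loop asymptotic equilibrium follows the bridge with coupling $\gamma(3\kappa/2)$. Moreover, $N^{-1}\sum_i\mathbb P(\theta_i<T)\to0$.*

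*Proof.* See Appendix A.5. ∎

The equilibria need not be symmetric or Markovian. The kernel $V$ need not be continuous or positive definite.

**Theorem 3 (Existence).** *Suppose that $\kappa<\infty$ and $K\ge K_0+2\kappa\|V\|_\infty$, or that $\kappa=\infty$ and $K\ge K_0$. Then some closed-loop asymptotic equilibrium follows the bridge with coupling $\gamma(3\kappa/2)$, and some open-loop asymptotic equilibrium follows the bridge with coupling $\gamma(\kappa)$.*

*Proof.* See Appendix A.6. ∎

The open-loop constant is the familiar one from the Bose gas, and serves here as a comparison. Lemma 1 and the strict monotonicity of $\gamma$ give the following consequence.

**Corollary 4 (Information affects the limit).** *Let $\rho_0$ be nonconstant and $K>K_0$. For all sufficiently small $\kappa>0$, closed-loop asymptotic equilibria exist and share one limiting density flow. Some open-loop asymptotic equilibrium of the same game has a different limiting flow. Both flows differ from the bridge with coupling $\int V$.*

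**Theorem 5 (A continuum of closed-loop limits).** *Let $V$ be radial and positive on the open unit ball. There is $\kappa_1<\infty$ such that, for $\kappa_1<\kappa<\infty$ and $K\ge K_0+2\kappa\|V\|_\infty$, the following holds for some $c>0$. For every*

$$g\in[\gamma(3\kappa/2),\ \gamma(3\kappa/2)+c],$$

*some closed-loop asymptotic equilibrium follows the bridge with coupling $g$.*

*Proof.* See Appendix A.7. ∎

### 3.4 Design of the proofs

**Removing the short scale.** A pair corrector replaces $V_N$ by a softer kernel, as in Dyson's lemma [9, 10] and in the theory of coagulating Brownian particles [12]. An entropy bound then replaces that kernel by the macroscopic density, in the spirit of [13].

**Excluding other equilibria.** One agent deviates to the candidate strategy until the likelihood ratio of the deviation leaves a fixed interval. The Nash inequality then bounds a symmetrized relative entropy, through a version of Csiszár's three-point inequality [14]. Lasry–Lions monotonicity controls the macroscopic terms. The remaining term is a product of the agent's departure from the candidate and its partners' departures. It is quadratic, so it can be absorbed for small $\kappa$. No master equation is needed.

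**Creating other equilibria.** Two agents transfer continuation values along the boundary of an ellipse. Tangential transfers of this kind come from Sannikov's theory of continuous-time games [15]. Cardaliaguet and Rainer [16] obtained multiple mean-field limits on an infinite horizon. Here the horizon is finite, and each arrangement ends with the encounter.

## 4 Example and Discussion

**A discontinuous collision cost.** Let $d=3$ and $V=\mathbf 1_{|x|\le1}$, so that the critical range is $\varepsilon=1/(\kappa N)$. Solving the radial equation gives

$$
\gamma(a)=\frac{4\pi}a\Big(1-\frac{\tanh\sqrt a}{\sqrt a}\Big).
$$

For small $\kappa$, the open-loop coupling in Theorem 3 is $\frac{4\pi}3(1-\frac25\kappa+O(\kappa^2))$. The closed-loop coupling is $\frac{4\pi}3(1-\frac35\kappa+O(\kappa^2))$.

**Consequence for solvers.** In the range of Theorem 2, an incentive computed from (2) with $g=\gamma(3\kappa/2)$ steers every closed-loop asymptotic equilibrium to the target. In the range of Theorem 5, the individual costs do not determine $g$. One must also know how the crowd behaves in an encounter.

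## 5 Conclusion and Limitation

At the Gross–Pitaevskii scale, the strategic structure of two-agent encounters survives in the mean-field limit. It separates open-loop from closed-loop play, and it can make the closed-loop limit nonunique.

The results concern pair costs on a torus with $d\ge3$, and approximate equilibria of the game with a waiver. We do not prove convergence of the exact Nash system without the waiver. We do not obtain rates, locate the transition between $\kappa_0$ and $\kappa_1$, or characterize all limits for large $\kappa$.

## A Appendix

### A.1 Summary of Notation

Throughout, $N$ is large, $C$ is independent of $N$, and $I$ is an independent uniform index in $[N]=\{1,\dots,N\}$. The symbols $\bar{\mathbb E}$ and $\bar{\mathbb P}$ include an average over the agent index $i$. In an expression for agent $i$, functions of $(t,x)$ are evaluated at $(t,X_i(t))$ unless stated otherwise. We use Itô's formula in Krylov's form for $W^{2,1}_p$ functions.

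Let $\chi$ be an even, smooth, compactly supported probability mollifier at scale $1/\log N$. For $\mathcal S\subset[N]$, put

$$
\rho^{\mathcal S}(t,x)=\frac1N\sum_{j\in\mathcal S}(\chi*\chi)(x-X_j(t)),\qquad\rho^N=\rho^{[N]}.
$$

The Feynman–Kac formula gives $u^0\le u^g\le u^0+k_0$ for $g\le\bar g$.

### A.2 Proof of Lemma 1

We use Guéant's monotone scheme [17]. Set

$$
r(t)=\|\rho_0\|_\infty e^{t\|U\|_\infty},\qquad
\underline\Psi(t)=\exp\Big(-\max G-\int_t^T(\|U\|_\infty+gr)\Big).
$$

Given $\Psi\ge\underline\Psi$, solve the second equation of (2) from $\rho_0/\Psi(0)$. Comparison gives $0\le\widehat\Psi\le r/\underline\Psi$. Given this $\widehat\Psi$, solve the first equation backward from $e^{-G}$. Its solution lies between $\underline\Psi$ and $e^{-\min G}$.

Both steps reverse order, so the iteration started at $\underline\Psi$ increases to a limit. Parabolic $L^p$ estimates show that the limit solves (2) with the stated bounds. Uniqueness follows from Lasry–Lions monotonicity [1].

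If $\rho^g=\rho^{g'}=\rho$, then $\nabla\cdot(\rho\nabla(u^g-u^{g'}))=0$. Since $\rho>0$ for $t>0$, the two gradients agree. Subtracting the value equations shows that $(g-g')\rho$ is constant in space. Hence $g=g'$ unless $\rho_0$ is constant. ∎

### A.3 What a Typical Agent Sees

In Lemmas 6 and 7, $X$ and $X'$ are two controlled families with the same initial points and Brownian motions, and

$$\sup_N\bar{\mathbb E}\int_0^T(|\alpha_i|^2+|\alpha_i'|^2)\,dt<\infty.$$

The case $X'=X$ is allowed. The set $\mathcal S\subset[N]$ is an arbitrary random set, not necessarily adapted. Let $\tilde B$ be an independent Brownian motion on $\mathbb T$ with uniform initial point.

**Lemma 6.** *For each $A\subset[N]$, let $E_A$ be a measurable set with $\mathbb P((\tilde B,X_A,\mathcal S)\in E_A)\le p<1$. If $A$ is drawn uniformly from the subsets of $[N]\setminus\{I\}$, then*

$$\mathbb P((X'_I,X_A,\mathcal S)\in E_A)\le C/\log(1/p).$$

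*Proof.* Fix $A$, and let $\mathsf W$ be the law of $\tilde B$. By Girsanov's entropy bound, $(X_A,X'_{A^c})$ has entropy at most $CN$ relative to $\mathsf W^{\otimes N}$. Conditioning on $\mathcal S$ adds at most $N\log2$ on average. The chain rule and superadditivity therefore give

$$
\sum_{i\notin A}H\big(\mathrm{Law}(X'_i,X_A,\mathcal S)\,\big|\,\mathsf W\otimes\mathrm{Law}(X_A,\mathcal S)\big)\le CN.
$$

Apply the entropy inequality $P(E)\log(1/Q(E))\le H(P|Q)+\log2$ to each term. Then sum, noting that each pair $(i,A)$ with $i\notin A$ has probability $2^{1-N}/N$. ∎

**Lemma 7.** *Let $\delta=\delta_N\to0$.*

*(a) Suppose $N\delta^{d-2}\to\infty$, $|k_N|\le C\delta^{-d}\mathbf 1_{|x|\le\delta}$ and $\int k_N\to c$. Then, in probability,*

$$
\sup_{t\le T}\Big|\int_0^t\Big(\frac1N\sum_{j\in\mathcal S\setminus\{I\}}k_N(X'_I-X_j)-c\,\rho^{\mathcal S}(s,X'_I)\Big)ds\Big|\to0.
$$

*(b) If $\|k_N\|_1\,\mathbb E|\mathcal S|/N\to0$, then $\int_0^TN^{-1}\sum_{j\in\mathcal S\setminus\{I\}}|k_N|(X'_I-X_j)\,dt\to0$ in probability.*

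*(c) Each of the following events has probability tending to zero under the stated condition.*

- *If $N\delta^d\to0$: some $j\ne I$ has $|X'_I(T)-X_j(T)|\le\delta$.*
- *If $N\delta^{d-2}\to0$: some $j\ne I$ has $|X'_I-X_j|\le\delta$ at some time.*
- *If $N\delta^{d-2}\le(\log N)^{1/4}$: $X'_I$ has a **triple encounter**, meaning that at some time $|X'_I-X_j|\le\delta$ and $|X_j-X_k|\le2\delta$ for distinct $j,k\ne I$.*

*Proof.* It suffices to prove each claim with $\tilde B$ in place of $X'_I$ and with the other agents restricted to a set $A$, uniformly in $A$. Indeed, a sum over $j\ne I$ splits into sums over the random set of Lemma 6 and its complement in $[N]\setminus\{I\}$, and these two sets have the same law. The witnesses of an event in (c) all lie in the random set with probability at least $1/4$. The term $j=I$ in $\rho^{\mathcal S}$ is at most $\|\chi\|_\infty/N$.

Since $\tilde B_t$ is uniform, (b) and the first claim of (c) follow by taking expectations.

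*Part (a).* By (b), we need only treat the mean-zero kernel $h=k_N-(\int k_N)\chi*\chi$. Divide $\mathbb T$ into $n=\lceil N^{1/d}\rceil^d$ equal cubes. At a given time, call an agent *crowded* if its cube contains more than $\Lambda$ agents.

For $N$ independent uniform points, the multinomial formula and $N!\le n^N$ give

$$
\mathbb Ee^{\lambda\,\#\mathrm{crowded}}\le\Big(e+\sum_{k>\Lambda}e^{\lambda k}/k!\Big)^n\le(e+1)^n
$$

once $\Lambda\ge\Lambda(\lambda)$. The law of $X(t)$ has entropy at most $CN$, so its expected crowded fraction is at most $C/\lambda$. Crowded agents thus contribute at most $C/\lambda$ in expectation to the supremum for $\tilde B$.

Let $m_t$ put mass $1/N$ at each uncrowded agent of $A\cap\mathcal S$. We use the Kipnis–Varadhan inequality [18]: for bounded $f$ with zero spatial mean,

$$
\mathbb E\sup_{t\le T}\Big|\int_0^tf(s,\tilde B_s)\,ds\Big|^2\le C\int_0^T\|f(s)\|_{H^{-1}}^2\,ds.
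$$

The time-dependent form holds because the integral is the difference of the backward and forward Itô integrals of $\nabla\Delta^{-1}f$, to which Doob's inequality applies.

We apply it conditionally with $f=h*m_t$. The squared norm is $\iint\Gamma(x-y)\,m_t(dx)m_t(dy)$, where $\Gamma$ is the Green function convolved with $h$ and its reflection. With $r=\min(\delta,1/\log N)$, we have $|\Gamma(x)|\le C(r+|x|)^{2-d}$. By the bound on cube counts, pairs at distance at most $s$ contribute at most

$$C\Lambda\big(r^{2-d}/N+N^{-2/d}+s^2\big).$$

On $|x|\ge s$, $\Gamma$ tends to zero uniformly, since $\int h=0$. Let $N\to\infty$, then $s\to0$, then $\lambda\to\infty$.

*Part (c).* Divide time into steps of length at most $\delta^2$, using $O(\delta^{-2})$ steps. During step $l$, the drift of $X_j$ traces a curve of length at most $\delta\|\alpha_j\|_{L^2(0,T)}$. The $r$-neighbourhood of a curve of length $\ell$ has volume at most $Cr^{d-1}(r+\ell)$.

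The position of $\tilde B$ at the start of the step is uniform and independent of its increments. Conditionally on the agents, $\tilde B$ therefore comes within $2\delta$ of $X_j$ during the step with probability at most $\delta^d\xi_{jl}$, where

$$
\xi_{jl}=C\big(1+\delta^{-1}\mathrm{osc}_lB_j\big)^d\big(1+\|\alpha_j\|_{L^2(0,T)}\big),\qquad
\frac1N\sum_j\mathbb E\xi_{jl}^{3/2}\le C.
$$

Summing over $j$ and $l$ gives $CN\delta^{d-2}$, which proves the second claim.

Under the third condition, $N\delta^d\le N^{-c}$ for some $c>0$. Say that $j$ is *paired* in step $l$ if another agent comes within $2\delta$ of it during that step. Lemma 6 with $X'=X$ bounds the expected paired fraction by $C/\log N$, uniformly in $l$. By Hölder's inequality, $\tilde B$ has a triple encounter with probability at most

$$
\delta^d\sum_{j,l}\mathbb E[\xi_{jl};\ j\text{ paired in step }l]\le CN\delta^{d-2}(\log N)^{-1/3}\to0.\qquad∎
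$$

**Lemma 8.** *Let $(u,\rho)$ be a bridge. Let $\zeta_i$ be bounded adapted processes, $Z_i$ the stochastic exponential of $-\int\zeta_i\cdot dB_i$, and $\tau_i\le T$ stopping times. Suppose that $Z_i\le M$ up to $\tau_i$ and $\int_0^{\tau_i}|\alpha_i-\zeta_i+\nabla u|\,dt\le N^{-c}$, with $M$ and $c>0$ fixed. Then, for some $c'>0$ and uniformly in $(t,z)$,*

$$
\mathbb E\Big(\frac1N\sum_iZ_i(t)\mathbf 1_{t<\tau_i}\,\chi(z-X_i(t))-\chi*\rho(t,z)\Big)_+\le N^{-c'}.
$$

*Proof.* Solve $\partial_s\psi+\frac12\Delta\psi-\nabla u\cdot\nabla\psi=0$ with $\psi(t)=\chi(z-\cdot)$. Then $\psi\ge0$ and $\int\psi(0)\rho_0=\chi*\rho(t,z)$. Both $\psi$ and $\nabla\psi$ are bounded by a power of $\log N$.

The sum in the statement is at most the average of $Z_i\psi(\cdot,X_i)$ at time $t\wedge\tau_i$, and

$$
d(Z_i\psi)=Z_i(\alpha_i-\zeta_i+\nabla u)\cdot\nabla\psi\,ds+Z_i(\nabla\psi-\psi\zeta_i)\cdot dB_i.
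$$

The initial values are independent, the martingales are orthogonal, and $\mathbb E\int_0^{\tau_i}Z_i^2|\zeta_i|^2\le M^2$. The $L^1$ error is therefore at most $N^{-1/2}+N^{-c}$ times a power of $\log N$. ∎

The same computation with $Z_i=1$ and a fixed smooth terminal function shows that (5) implies convergence of the empirical measures.

### A.4 The Pair Corrector

Fix $\nu\in\{1,3/2\}$, let $g=\gamma(\nu\kappa)$, and write $(u,\rho)=(u^g,\rho^g)$.

Suppose first that $0<\kappa<\infty$. Put $R=\log\log N$, $\delta=R\varepsilon$ and $w=-\nu^{-1}\log\varphi_{\nu\kappa_N}$. Multiply $w$ by a smooth radial cutoff at scale $R$, equal to one on $|y|\le R/2$ and zero on $|y|\ge R$. Let $w_N(x)$ be the result evaluated at $y=x/\varepsilon$, and define

$$S_N=\Delta w_N-\nu|\nabla w_N|^2+V_N.$$

Then

$$
\begin{gathered}
0\le w_N\le\bar w:=2\kappa_N\|V\|_\infty,\qquad N\|w_N\|_1\le C\delta^2,\qquad N\|\nabla w_N\|_1\le C\delta,\\
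N\|\nabla w_N\|_2^2\le C,\qquad|NS_N|\le C_*\delta^{-d}\mathbf 1_{|x|\le\delta},\qquad N\!\int S_N\to g,
\end{gathered} \tag{7}
$$

where $C_*$ does not depend on $\kappa$.

To check this, note that Feynman–Kac and Jensen's inequality give $w\le\kappa_N(-\Delta)^{-1}V$. This yields the first bound, even for a potential supported in the ball of radius $2$. The identity $1-\varphi=\nu\kappa_N(-\Delta)^{-1}(V\varphi)$ gives $w+|y||\nabla w|\le C\kappa_N|y|^{2-d}$ for large $|y|$. The other bounds follow, because (6) makes $S_N$ vanish on $|x|\le\delta/2$. The last limit follows from

$$\int(\kappa_NV-\nu|\nabla w|^2)=-\int\Delta w=\kappa_N\gamma(\nu\kappa_N).$$

If $\kappa\in\{0,\infty\}$, put instead $w_N=0$, $\bar w=0$, $S_N=V_N$ and $\delta=\varepsilon$.

Let $V_i,S_i,w_i,p_i,e_i$ be the sums over $j\ne i$ of $V_N,S_N,w_N,\nabla w_N,|\nabla w_N|$, respectively, evaluated at $X_i-X_j$. Let $b_i$ be the number of other agents within distance $\delta$ of $X_i$, divided by $N$ times the volume of a ball of radius $\delta$. Then $|S_i|\le Cb_i$ and $\mathbb Ew_i(0)\to0$.

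For $0<\kappa<\infty$, let $\sigma_i^0$ be the first time that $i$ has a triple encounter or $\int_0^te_i$ reaches $\sqrt\delta$. All stopping times are capped at $T$. For $\kappa\in\{0,\infty\}$, put $\sigma_i^0=T$ and omit all terms involving partners. Under the energy bound of Appendix A.3, Lemma 7(b,c) gives $\bar{\mathbb P}(\sigma_i^0<T)\to0$.

Before $\sigma_i^0$, agent $i$ has at most one *partner* $j$ within distance $\delta$. This partner has no other neighbour, so $p_j=-p_i$. Set

$$\zeta_i=\alpha_i+\nabla u+p_i,\qquad\ell_i=\tfrac12|\alpha_i|^2+U+V_i.$$

Before $\sigma_i^0$, Itô's formula gives, up to a martingale,

$$
\begin{aligned}
d(u+w_i)+\ell_i\,dt=\Big[&\tfrac12|\zeta_i|^2+(\nu-\tfrac12)|p_i|^2-(\alpha_j+\nabla u(t,X_j))\cdot p_i\\
&+S_i-g\rho+O(Le_i)\Big]dt.
\end{aligned} \tag{8}
$$

For $\nu=3/2$, the second and third terms sum to $-\zeta_j\cdot p_i$.

Next define $f$ by $f(0)=0$ and $f'(z)=(e^{\nu(\bar w-z)}-1)/\nu$. On $[0,\bar w]$ we have $0\le f'\le\mu:=f'(0)$ and $f''+\nu f'=-1$. Thus $q_{ij}=f(w_N(X_i-X_j))$ lies in $[0,\mu\bar w]$ and satisfies, up to a martingale,

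$$
|\nabla w_N|^2dt\le-dq_{ij}+\big[\mu|S_N|+f'(w_N)(\alpha_i-\alpha_j)\cdot\nabla w_N\big]dt, \tag{9}
$$

with the kernels evaluated at $X_i-X_j$.

Finally, for any stopping time $s\le\theta_i$, Itô's formula for $u^0$ and the sign of $V$ give

$$
J_i\ge\mathbb E\Big[\int_0^s\ell_i\,dt+u^0(s,X_i(s))+K\mathbf 1_{\theta_i<T}+\tfrac12\int_s^T|\alpha_i+\nabla u^0|^2dt\Big], \tag{10}
$$

with equality when $s=\theta_i$.

### A.5 Proof of Theorem 2

Take $\nu=3/2$ and $\kappa_0<1/(2\|V\|_\infty)$, so that $\bar w\le1$. We may assume $\eta_N>0$.

Comparison with zero control and an immediate waiver gives $\mathbb E\int_0^T|\alpha_i|^2\le C$, so Appendix A.3 applies. Changing the control only after $\theta_i$, and using (10), gives

$$\mathbb E\int_{\theta_i}^T|\alpha_i+\nabla u^0|^2dt\le2\eta_N. \tag{11}$$

Let $\sigma_i$ be the minimum of $\sigma_i^0$ and the first time that

$$\Big|\int_0^t(S_i-g\rho^N)\Big|+\Big|\int_0^t(b_i-\rho^N)\Big|$$

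reaches a deterministic tolerance. Omit the second term if $\kappa\in\{0,\infty\}$. By Lemma 7(a), or 7(c) when $\kappa=\infty$, the tolerance can tend to zero slowly enough that $\bar{\mathbb P}(\sigma_i<T)\to0$.

Fix a large $M$, to be chosen in Step 3. Let $Z_i$ be the stochastic exponential of $-\int\zeta_i\cdot dB_i$, and put

$$\tau_i=\sigma_i\wedge\inf\{t:Z_i(t)\notin(1/M,M)\},\qquad s_i=\theta_i\wedge\tau_i.$$

Consider the deviation in which $i$ plays $\alpha_i-\zeta_i=-\nabla u-p_i$ until $\tau_i$. If $\tau_i<T$, it then buys the waiver and plays $-\nabla u^0$. Let $J_i'$ be its cost and $\mathbb Q_i$ the resulting law, which has density $Z_i(\tau_i)$ on $\mathcal F_{\tau_i}$. Write $\bar{\mathbb Q}$ for the average over $i$.

Define

$$
\mathcal D=\bar{\mathbb E}\Big[\tfrac12\int_0^{s_i}(1+Z_i)|\zeta_i|^2dt+\tfrac12\int_{s_i}^T|\alpha_i+\nabla u^0|^2dt+\mathbf 1_{\theta_i<T}\Big].
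$$

Its first term equals $\bar{\mathbb E}[(Z_i(s_i)-1)\log Z_i(s_i)]$. We show that $\mathcal D\to0$.

**Step 1: a strengthened Nash inequality.** Drop the index $i$. For $\lambda\in(0,1)$, put $Z^\lambda=1-\lambda+\lambda Z$ and $\pi=\lambda Z/Z^\lambda$. Playing $\alpha-\pi\zeta$ until $s$ produces the density $Z^\lambda$, and

$$
Z^\lambda|\alpha-\pi\zeta|^2=(1-\lambda)|\alpha|^2+\lambda Z|\alpha-\zeta|^2-\frac{\lambda(1-\lambda)Z}{Z^\lambda}|\zeta|^2.
$$

At time $s$, continue with either the original strategy or the deviation, whichever has the smaller conditional cost. These two conditional costs depend only on the observed history, and not on the control that produced it. The resulting strategy costs at most

$$
(1-\lambda)J+\lambda J'-\frac{\lambda(1-\lambda)}{1+\lambda M}\cdot\tfrac12\mathbb E\int_0^sZ|\zeta|^2dt.
$$

It also costs at least $J-\eta_N$. Since $\frac12\mathbb E\int_0^sZ|\zeta|^2=\mathbb E[Z(s)\log Z(s)]\le\log M$, taking $\lambda=\sqrt{\eta_N}$ gives

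$$J_i+\tfrac12\mathbb E\int_0^{s_i}Z_i|\zeta_i|^2dt\le J_i'+o(1). \tag{12}$$

Bound $J_i$ from below by (10) and (8), stopped at $s_i$. Replacing $u^0$ by $u+w_i$ at that time costs at most $(k_0+1)\bar{\mathbb P}(s_i<T)+o(1)$ on average. Here $w_i(0)$ is negligible by (7), and $w_i(T)\mathbf 1_{s_i=T}$ is negligible by Lemma 7(c).

Bound $J_i'$ from above by (8) under $\mathbb Q_i$, using $u^0\le u+w_i$. In both bounds, the definition of $\sigma_i$ lets us replace $S_i$ by $g\rho^N$.

Put $c_i=\mathbf 1_{t<s_i}-Z_i\mathbf 1_{t<\tau_i}$. Let $\zeta_i^*$ be the partner's $\zeta_j$, or zero if there is no partner. Then (12) becomes

$$
\mathcal D+(K-1)\bar{\mathbb P}(\theta_i<T)+g\mathcal L
\le(k_0+1)\bar{\mathbb P}(s_i<T)+K\bar{\mathbb Q}(\tau_i<T)+\mathcal X+o(1), \tag{13}
$$

where

$$
\mathcal L=\bar{\mathbb E}\int_0^Tc_i(\rho^N-\rho)\,dt,\qquad
\mathcal X=\bar{\mathbb E}\int_0^Tc_i\,\zeta_i^*\cdot p_i\,dt.
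$$

**Step 2: macroscopic monotonicity.** Let $n$, $n_P$ and $n_Q$ be the averages of $\chi(\cdot-X_i)$ with weights $1$, $\mathbf 1_{t<s_i}$ and $Z_i\mathbf 1_{t<\tau_i}$, respectively. Put $\tilde\rho=\chi*\rho$ and $y=\min(n_Q,\tilde\rho)$.

These functions are bounded by a power of $\log N$, whereas $\mathbb E(n_Q-y)\le N^{-c'}$ by Lemma 8. Since $\rho$ is uniformly continuous,

$$\mathcal L=\mathbb E\iint(n-\tilde\rho)(n_P-y)+o(1).$$

With $r=n-n_P\ge0$ and $r'=\tilde\rho-y\in[0,L]$, the integrand satisfies

$$(n_P-y)^2+(r-r')(n_P-y)\ge-ry-\tfrac14r'^2\ge-L(r+r').$$

The expected masses of $r$ and $r'$ are at most $\bar{\mathbb P}(s_i<T)$ and $\bar{\mathbb Q}(\tau_i<T)+o(1)$. Hence

$$g\mathcal L\ge-k_0\big(\bar{\mathbb P}(s_i<T)+\bar{\mathbb Q}(\tau_i<T)\big)-o(1). \tag{14}$$

We record two related bounds. For arbitrary random weights $\omega_i\in[0,1]$, let $n_\omega$ be the average with weights $\omega_i\mathbf 1_{t<\tau_i}$. Since $Z_i\ge1/M$, both $n_\omega$ and $n_P$ are at most $Mn_Q\le ML+M(n_Q-y)$. Writing $n\,n_\omega=n_Pn_\omega+r\,n_\omega$ gives the first bound below. The bound on $n_\omega$ with $\omega_i=1$ gives the second, for any random set $\mathcal S$:

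$$
\begin{aligned}
\bar{\mathbb E}\Big[\omega_i\int_0^{\tau_i}\rho^Ndt\Big]&\le MLT\big(\bar{\mathbb E}\omega_i+\bar{\mathbb P}(s_i<T)\big)+o(1),\\
\bar{\mathbb E}\int_0^{\tau_i}\rho^{\mathcal S}dt&\le MLT\,\mathbb E|\mathcal S|/N+o(1).
\end{aligned} \tag{15}
$$

**Step 3: the cost of stopping.** Define increasing predictable weights and a weighted avoidance energy by

$$
\Lambda_i(t)=\sup_{t'\le t}(Z_i(t')-1)^2+\mathbf 1_{t>\theta_i},\qquad\Lambda_{ij}=\Lambda_i+\mathbf 1_{t>s_j},
$$

$$
\mathcal A=\bar{\mathbb E}\int_0^{\tau_i}\sum_{j\ne i}\Lambda_{ij}|\nabla w_N(X_i-X_j)|^2dt.
$$

At $z=M^{\pm1}$ we have $(z-1)\log z\ge\frac12\log M$. Therefore

$$\bar{\mathbb P}(s_i<T)\le\bar{\mathbb P}(\theta_i<T)+2\mathcal D/\log M+o(1). \tag{16}$$

Let $h(z)=z\log z-z+1$ and

$$\mathcal H=\tfrac12\bar{\mathbb E}\int_0^{\tau_i}Z_i|\zeta_i|^2dt=\bar{\mathbb E}h(Z_i(\tau_i)).$$

Since $h(z)\ge z(\log M-1)$ at $z=M^{\pm1}$,

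$$\bar{\mathbb Q}(\tau_i<T)\le\mathcal H/(\log M-1)+o(1). \tag{17}$$

On $(s_i,\tau_i)$ the waiver has been bought, and

$$\zeta_i=(\alpha_i+\nabla u^0)+\nabla(u-u^0)+p_i. \tag{18}$$

The first term is controlled by (11), the second is bounded by $2L$, and the third is controlled by $\mathcal A$. Also, $z\le h(z)+e-1$ gives $\bar{\mathbb Q}(\theta_i<\tau_i)\le2\mathcal D$. It follows that

$$\mathcal H\le C\mathcal D+2M\mathcal A+o(1), \tag{19}$$

with $C$ independent of $M$ and $\kappa$.

Insert (14), (16), (17) and (19) into (13). The terms $\bar{\mathbb P}(\theta_i<T)$ are absorbed because $K-1\ge2k_0+1$. The remaining multiple of $\mathcal D$ on the right is $O(1/\log M)$. Choose $M$, depending only on $K$ and the data, so that it is at most $1/2$. Then

$$\mathcal D\le C\mathcal A+2|\mathcal X|+o(1). \tag{20}$$

From now on $C$ may depend on $M$, but not on $\kappa$. If $\kappa\in\{0,\infty\}$, then $\mathcal A=\mathcal X=0$ and $\mathcal D\to0$ already follows.

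**Step 4: encounters.** Let $0<\kappa\le\kappa_0$ and $\mathcal B=\bar{\mathbb E}\int_0^{\tau_i}(|\zeta_i|^2+|\zeta_i^*|^2)\,dt$. At any time, an agent $j$ is the partner of at most one $i$ with $t<\tau_i$. We bound its contribution by $\mathcal D$ before $s_j$, and use (18) with $p_j=-p_i$ after $s_j$. Together with (16), (19) and Doob's inequality, this gives

$$\mathcal B+\bar{\mathbb E}\Lambda_i(\tau_i)+\bar{\mathbb P}(s_i<T)\le C(\mathcal D+\mathcal A)+o(1). \tag{21}$$

Moreover, $c_i^2\le2\Lambda_i$ for almost every $t<\tau_i$, so $|\mathcal X|\le\sqrt{2\mathcal A\mathcal B}$.

Multiply (9) by $\Lambda_{ij}$, integrate up to $\tau_i$, sum over $j$ and apply $\bar{\mathbb E}$. The left side is $\mathcal A$. There are three terms on the right.

*The term $-dq_{ij}$.* Integration by parts bounds $-\int\Lambda_{ij}\,dq_{ij}$ by $\int_{[0,\tau_i)}q_{ij}\,d\Lambda_{ij}$. By uniqueness of partners, the total is at most $\mu(\bar{\mathbb E}\Lambda_i(\tau_i)+\bar{\mathbb P}(s_i<T))$.

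*The control term.* For partners, $\alpha_i-\alpha_j=\zeta_i-\zeta_j-2p_i+O(L)$. The part $-2p_i$ has a favourable sign. The rest contributes at most $C\mu\sqrt{\mathcal A\mathcal B}+o(1)$.

*The kernel term.* Let $\mathcal S=\{j:s_j<T\}$, and let $b_i^{\mathcal S}$ be $b_i$ with only the neighbours in $\mathcal S$ counted. By (7), this term is at most

$$
C\mu\,\bar{\mathbb E}\Big[\Lambda_i(\tau_i)\int_0^{\tau_i}b_i\,dt+\int_0^{\tau_i}b_i^{\mathcal S}dt\Big].
$$

In the first integral, replace $b_i$ by $\rho^N$ and apply (15) with $\omega_i=\Lambda_i(\tau_i)/(M^2+1)$. In the second, Lemma 7(a) replaces $b_i^{\mathcal S}$ by $\rho^{\mathcal S}$ with error $o(1)$, outside events of vanishing average probability. The second line of (15) then applies. On the exceptional events, use $b_i^{\mathcal S}\le b_i$ and apply the first line of (15) to their indicators.

Combining these bounds with (21) gives $\mathcal A\le C\mu(\mathcal D+\mathcal A)+o(1)$. By (20),

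$$\mathcal D+\mathcal A\le C\sqrt\mu\,(\mathcal D+\mathcal A)+o(1).$$

Both quantities are finite, and $\mu\le C\kappa_N$. For $\kappa_0$ small enough, $\mathcal D+\mathcal A\to0$.

**Conclusion.** In all cases $\mathcal D\to0$, so $\bar{\mathbb P}(\theta_i<T)$ and $\bar{\mathbb P}(s_i<T)$ tend to zero. Before $s_i$ we have $|\alpha_i+\nabla u|\le|\zeta_i|+e_i$. After $s_i$ we have $|\alpha_i+\nabla u|\le|\alpha_i+\nabla u^0|+2L$. Integrating proves (5). ∎

### A.6 Proof of Theorem 3

**The strategies.** Use the corrector with $\nu=3/2$ in closed loop and $\nu=1$ in open loop. Set

$$
\sigma_i^*=\sigma_i^0\wedge\inf\Big\{t:\int_0^tb_i\ge LT+1\Big\},\qquad
\alpha_i=-\nabla u-p_i\mathbf 1_{t<\sigma_i^*},\qquad\theta_i=\sigma_i^*.
$$

Between successive stopping times the drift is bounded, measurable and Markovian. The system therefore has a unique strong solution [19], which defines the open-loop controls. The profile is symmetric, and (5) holds because $\int_0^{\sigma_i^*}e_i\le\sqrt\delta$.

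Before $\sigma_i^*$, a partner $j$ either moves away from $i$ or has stopped avoiding it. In both cases $(\alpha_i-\alpha_j)\cdot\nabla w_N\le2L|\nabla w_N|$. Hence (9) gives $\mathbb E[\int_s^{\sigma_i^*}|p_i|^2\,|\,\mathcal F_s]\le C$ for every stopping time $s\le\sigma_i^*$. Consequently,

$$\mathbb E\Big(\int_0^{\sigma_i^*}|p_i|^2dt\Big)^2\le C, \tag{22}$$

and Appendix A.3 applies.

Apply Lemma 8 with $Z_i=1$ and $\tau_i=T$. The two densities in that lemma have equal mass, so their expected $L^1$ distance is at most $2N^{-c'}$. Convolving once more with $\chi$ gives $\mathbb E\int_0^T\|\rho^N-\rho\|_\infty\,dt\to0$.

Lemma 7 now shows that $\mathbb P(\sigma_i^*<T)\to0$. It also shows that the uniformly bounded variable

$$
\Xi_i=\sup_{t\le\sigma_i^*}\Big|\int_0^t(S_i-g\rho)\Big|+K\mathbf 1_{\sigma_i^*<T}+w_i(T)\mathbf 1_{\sigma_i^*=T}
$$

tends to zero in probability.

**The cost.** If the partner is still avoiding, the two interaction terms in (8) sum to $(\nu-\frac32)|p_i|^2$. If it has stopped, there is an extra $|p_i|^2$. The integral of this extra term tends to zero in probability, by Lemma 7(b) with $\mathcal S=\{j:\sigma_j^*<T\}$. By (22) it tends to zero in $L^1$. With $v=\int u(0)\rho_0$, we obtain

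$$J_i=v+(\nu-\tfrac32)\,\mathbb E\int_0^{\sigma_i^*}|p_i|^2dt+o(1). \tag{23}$$

**Closed-loop deviations.** Let agent $i$ use $(\alpha',\theta')$, with law $\mathbb Q$, and put $s=\theta'\wedge\sigma_i^*$. The entropy of $\mathbb Q$ relative to $\mathbb P$ on $\mathcal F_s$ is $H=\frac12\mathbb E^{\mathbb Q}\int_0^s|\alpha'-\alpha_i|^2dt$.

The two interaction terms in (8) have a nonnegative sum. If the waiver is bought before $\sigma_i^*$, its price $K\ge k_0+\bar w$ covers the difference $u+w_i-u^0$. Thus (8) and (10) bound the deviating cost from below by

$$v+H-\mathbb E^{\mathbb Q}\Xi-o(1),$$

where

$$\Xi=\Big|\int_0^s(S_i-g\rho)\Big|+K\mathbf 1_{s=\sigma_i^*<T}+w_i(T)\mathbf 1_{s=T}.$$

This variable is $\mathcal F_s$-measurable and at most $\Xi_i$. The entropy inequality gives $\mathbb E^{\mathbb Q}\Xi\le H+\log\mathbb Ee^{\Xi_i}=H+o(1)$, uniformly over deviations. Every deviation therefore costs at least $v-o(1)$, which matches (23).

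**Open-loop deviations.** For each $i$, choose a deviation $(\alpha_i',\theta_i')$ within $1/N$ of optimal, with path $X_i'$. Bounded costs imply bounded energies, so Lemma 7 applies to $(X,X')$. Let $p_i'$, $\sigma_i'$ and $\Xi_i'$ be $p_i$, $\sigma_i^*$ and $\Xi_i$ computed with $X_i'$ in place of $X_i$. As above, $\bar{\mathbb E}\Xi_i'\to0$.

Before $\theta_i'\wedge\sigma_i^*\wedge\sigma_i'$, a partner $j$ of $X_i'$ can only be avoiding the original path $X_i$. Hence $|\alpha_j+\nabla u(t,X_j)|\le|p_i|$, and

$$\tfrac12|p_i'|^2-(\alpha_j+\nabla u(t,X_j))\cdot p_i'\ge-\tfrac12|p_i|^2.$$

By (8) and (10), the average deviating cost is at least $v-\frac12\bar{\mathbb E}\int_0^{\sigma_i^*}|p_i|^2-o(1)$. This matches (23). By symmetry all agents have the same maximal gain, so that gain tends to zero. ∎

### A.7 Proof of Theorem 5

We construct an encounter rule under which the agents behave as if $V$ were slightly larger. Steps 1 and 2 use microscopic units, with $\nu=3/2$ and $a=\nabla w$.

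**Step 1: a strict subsolution.** We claim that for large $\kappa$ there are an open spherical shell $\Omega\subset\{1<|x|<2\}$ and radial $C^{1,1}$ functions $\Phi_\pm$ with the following properties. They are positive in $\Omega$, vanish outside it, and satisfy

$$\Phi_+\le\Phi_-\le\tfrac74\Phi_+,\qquad|\nabla\Phi_\pm|^2\le C\Phi_+.$$

Moreover, for some $\lambda>0$,

$$
\begin{aligned}
\Delta\Phi_+-3a\cdot\nabla\Phi_++|a|^2\big(\tfrac12\Phi_--\tfrac14\Phi_+\big)&\ge\lambda\Phi_+,\\
\Delta\Phi_--a\cdot\nabla\Phi_-+|a|^2\big(\tfrac12\Phi_+-\tfrac14\Phi_-\big)&\ge\lambda\Phi_-.
\end{aligned} \tag{24}
$$

Outside the unit ball, $\varphi=1-A|x|^{2-d}$. Since $V>0$ inside the ball, Feynman–Kac gives $A\to1$ as $\kappa\to\infty$. Put $s=|x|-1$ and $y=\log(s/s_0)$. On any bounded interval of $y$, the vector $sa$ is uniformly close to $-\frac23x/|x|$, provided that $s_0$ is small and then $\kappa$ is large.

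Multiply the left sides of (24) by $s^2/\Phi_\pm$. Up to arbitrarily small errors in the first- and zeroth-order coefficients, they become

$$
E_+=\frac{\Phi_+''+\Phi_+'}{\Phi_+}+\frac{2\Phi_-}{9\Phi_+}-\frac19,\qquad
E_-=\frac{\Phi_-''-\frac13\Phi_-'}{\Phi_-}+\frac{2\Phi_+}{9\Phi_-}-\frac19,
$$

where primes denote derivatives in $y$. Fix a large integer $n$, write $\beta=\Phi_+'/\Phi_+$, and define the functions in three pieces.

- On $(-n\pi/2,0]$, take $\Phi_+=\Phi_-=\cos^n(y/n)$. Then $\beta\ge0$. Up to the term $-(1+\beta^2)/n$, we have $E_+=\beta^2+\beta+\frac19$ and $E_-=\beta^2-\frac13\beta+\frac19$.
- On $[0,n]$, take $\Phi_+=1$. Let $\Phi_-$ be a fixed smooth function of $y/n$ that increases from $1$ to $7/4$ and is constant near the endpoints. Then $E_+\ge\frac19$ and $E_-\ge\frac1{63}-C/n$.
- On $[n,n+n\pi/2)$, take $\Phi_+=\cos^n(y/n-1)$ and $\Phi_-=\frac74\Phi_+$. Then $\beta\le0$. Up to the term $-(1+\beta^2)/n$, we have $E_+=\beta^2+\beta+\frac5{18}$ and $E_-=\beta^2-\frac13\beta+\frac1{63}$.

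For large $n$, this gives $E_\pm\ge c(1+\beta^2)$ throughout, with $c>0$. This margin absorbs the coefficient errors. Choosing $n$, then $s_0$, then $\kappa_1$ proves the claim. It also shows that (24) survives a small uniform perturbation of $a$.

Fix a nonzero smooth radial function $V_+\ge0$ with compact support in $\Omega$, and put $\tilde V=V+hV_+$ for small $h\ge0$. From now on, $w$, $a$, $w_N$, $S_N$ and $g$ are computed from $\tilde V$.

Elliptic estimates give uniform convergence of $a$ on $\Omega$ as $h\to0$. Hence (24) holds for small $h$ and large $N$, with fixed $\lambda$. The bounds (7) and (9) remain valid. By (3), $g$ is continuous and strictly increasing in $h$, so it covers an interval $[\gamma(3\kappa/2),\gamma(3\kappa/2)+c]$ inside $[0,\bar g]$.

**Step 2: an encounter rule with memory.** For a pair of agents, let $x=(X_1-X_2)/\varepsilon$ and $z=(X_1+X_2)/\varepsilon$, and measure time in units of $\varepsilon^2$. Only increments of $z$ are used. The two processes have zero cross-variation, and each has quadratic variation $2\,\mathrm{Id}\,dt$.

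Introduce a state $\xi=(\xi_+,\xi_-)$ and continuation values by

$$
Y_{1,2}=w(x)+\Phi_+\xi_+\pm\Phi_-\xi_-,\qquad
d\xi=\mathbf b\,dt+\tfrac12(\xi_-,-\xi_+)\,a\cdot dz.
$$

Apart from its $dt$ term, $dY_k$ equals $(a+A_k)\cdot dx+C_k\cdot dz$, where

$$
A_{1,2}=\xi_+\nabla\Phi_+\pm\xi_-\nabla\Phi_-,\qquad
C_{1,2}=\tfrac12a\,(\Phi_+\xi_-\mp\Phi_-\xi_+).
$$

Let $p_k$ and $p_k'$ denote the sensitivities of $Y_k$ to agent $k$'s own motion and to its partner's motion. They are

$$
p_1=a+A_1+C_1,\quad p_1'=-a-A_1+C_1,\quad p_2=-a-A_2+C_2,\quad p_2'=a+A_2+C_2.
$$

Choose $\mathbf b$ so that the $dt$ terms of $Y_1$ and $Y_2$ are

$$
\tfrac12|p_1|^2+p_2\cdot p_1'-\kappa_NV\qquad\text{and}\qquad\tfrac12|p_2|^2+p_1\cdot p_2'-\kappa_NV. \tag{25}
$$

These expressions contain the *true* potential $V$. Their parts linear in $\xi$ are $a\cdot(2A_1+A_2-C_2)$ and $a\cdot(2A_2+A_1+C_1)$. Taking the half-sum and half-difference gives

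$$
\begin{aligned}
\Phi_+\mathbf b_+&=-\xi_+\big(\Delta\Phi_+-3a\cdot\nabla\Phi_++\tfrac12|a|^2\Phi_-\big)+\kappa_NhV_++O(|\xi|^2\Phi_+),\\
\Phi_-\mathbf b_-&=-\xi_-\big(\Delta\Phi_--a\cdot\nabla\Phi_-+\tfrac12|a|^2\Phi_+\big)+O(|\xi|^2\Phi_+).
\end{aligned}
$$

The noise in $\xi$ is tangent to circles. By (24),

$$
\frac12\frac d{dt}|\xi|^2=\xi\cdot\mathbf b+\tfrac14|a|^2|\xi|^2\le-\lambda|\xi|^2+C|\xi|^3+Ch|\xi|.
$$

Choose a small radius $r$, and then take $h$ small enough that the right side is negative at $|\xi|=r$. The disc $|\xi|\le r$ is then invariant, whatever controls the agents use. Since $|a|$ and $w$ are bounded below on $\Omega$, we can choose $r$ so that also

$$|A_k|+|C_k|\le\tfrac14|a|,\qquad|Y_k-w|\le\min(w,1). \tag{26}$$

Keep $\xi=0$ until $x$ reaches the support of $V_+$. Then solve the equation for $\xi$ until $x$ leaves $\Omega$, reset $\xi$ to zero, and repeat. The coefficients are polynomial in $\xi$ and locally bounded in $\Omega$, so each stage has a unique solution adapted to the paths.

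Continuity of the paths allows only finitely many stages. The values $Y_k$ remain continuous at the resets, because $\Phi_\pm$ vanish on $\partial\Omega$. Between stages, (25) holds by (6). The rule is symmetric under exchange of the agents, which reverses the signs of $x$ and $\xi_-$.

**Step 3: the crowd.** Apply the rule to every pair in the original units, with the cutoff of Appendix A.4 on the term $w$. Replace $w_i$ and $p_i$ by the sums of agent $i$'s pair values and own sensitivities. By (25), identity (8) becomes

$$
d(u+w_i)+\ell_i\,dt=\Big[\tfrac12|\zeta_i|^2+(\alpha_j+\nabla u(t,X_j)+p_j)\cdot p_i'+S_i-g\rho+O(Le_i)\Big]dt,
$$

up to a martingale. Use the closed-loop strategies of Appendix A.6 with these $p_i$. Before $\sigma_i^*$, (26) supplies each property used in that proof:

- Avoidance is repulsive, since $p_i\cdot\nabla w_N(X_i-X_j)\ge0$, and $|p_i|\le2e_i$. Thus (9) gives (22), Lemma 8 applies, and (5) holds.
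- The partner term vanishes while $j$ is avoiding. After $\sigma_j^*$ it equals $p_j\cdot p_i'$, which lies in $[0,2|\nabla w_N|^2]$.
- The value $w_i$ lies in $[0,\bar w+1]$ and vanishes when there is no partner. Initially $\xi=0$, so $\mathbb Ew_i(0)\to0$. Also $K\ge k_0+\bar w+1$ for large $N$.

The cost computation and the closed-loop deviation bound of Appendix A.6 therefore apply. Each agent pays $\int u^g(0)\rho_0+o(1)$, and no deviation lowers this by more than $o(1)$. The profile is a closed-loop asymptotic equilibrium that follows the bridge with coupling $g$. ∎
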